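\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}[section]

\def\tr{^\top}
\def\Re{\mathbb R}
\DeclareMathOperator{\spn}{span}

\title{Galerkin Methods for Variational Inequalities\\
with the Optimal Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large variational inequalities and complementarity problems can be
solved approximately with the help of a small basis.  For a strongly
monotone operator with condition number $\kappa$, Gordon~\cite{gordon}
gave a Galerkin method whose error is at most about $2\kappa^2$ times
the distance from an auxiliary point to the span of the basis.  This
bound has two weaknesses: its constant is large, and the auxiliary
point can be far from the span even when the solution is close to it.
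We remove both.  Our method uses the same two kinds of projection,
needs $O(\kappa\ln(1/\epsilon))$ iterations instead of
$O(\kappa^2\ln(1/\epsilon))$, and has error at most
$(\kappa^2-1)^{1/4}/\sqrt2<\sqrt{\kappa/2}$ times the distance from
the \emph{solution itself} to the span.  It uses one new piece of
information, the values of the operator on the span; for linear
problems this costs only a constant factor.  For every
$\kappa\geq\sqrt2$, no method with this information has a smaller
constant, even on linear complementarity problems in four variables.
We also determine, up to constant factors, how much a deterministic
method can gain from further evaluations of the operator.
\end{abstract}

\section{Background}

\subsection{Definitions}

Let $C\subseteq\Re^n$ be nonempty, closed and convex, and let $\Pi_C$
be Euclidean projection onto $C$.  We will often use the fact that
$(z-\Pi_C z)\tr(v-\Pi_C z)\leq0$ for all $v\in C$.

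\begin{definition}[Variational inequality]
A point $x\in C$ solves VI$(F,C)$ if $F(x)\tr(v-x)\geq0$ for all
$v\in C$.
\end{definition}

When $C$ is the nonnegative orthant and $F(x)=Mx+q$, this is the linear
complementarity problem (LCP) $x\geq0$, $F(x)\geq0$, $x\tr F(x)=0$.

An operator is $\beta$-strongly monotone on a set, for $\beta>0$, if
$(F(x)-F(y))\tr(x-y)\geq\beta\|x-y\|^2$ on that set.  If $F$ is
strongly monotone and Lipschitz on $C$, then VI$(F,C)$ has exactly one
solution $x^*$, and the projection method
$x\leftarrow\Pi_C(x-\alpha F(x))$ converges to it for small
$\alpha>0$~\cite{fp,gordon}.  Since $F(x^*)\tr(x-x^*)\geq0$, we have
\begin{equation}\label{eq:sm}
F(x)\tr(x-x^*)\geq\beta\|x-x^*\|^2\qquad\forall x\in C.
\end{equation}

Fix an $n\times k$ basis matrix $\Phi$ with orthonormal columns.  Write
$S=\spn(\Phi)$, $P=\Phi\Phi\tr$ and $Q=I-P$.

\begin{definition}[Approximation factor]
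The representation error is $\delta=\|Qx^*\|$, the distance from $x^*$
to $S$.  A method has approximation factor $A$ on a class of problems
if its answer is always within $A\delta$ of $x^*$.
\end{definition}

\subsection{Operator classes}

One hypothesis covers several familiar ones.

\begin{definition}
An operator $F:\Re^n\to\Re^n$ has type $(\beta,c,\omega)$, where
$\beta,\omega>0$ and $c\geq0$, if $F$ is $\beta$-strongly monotone on
$C$ and $F-cI$ is $\omega$-Lipschitz on $\Re^n$.  We then write
\[
\Gamma=\sqrt{\omega/(2\beta)}.
\]
\end{definition}

In the \emph{standard case}, $F$ is $\beta$-strongly monotone and
$L$-Lipschitz on $\Re^n$, with $\kappa=L/\beta>1$.  No symmetry is
assumed.  Expanding $\|F(x)-F(y)-\beta(x-y)\|^2$ shows that we may take
\[
c=\beta,\qquad\omega=\sqrt{L^2-\beta^2},\qquad
\Gamma=(\kappa^2-1)^{1/4}/\sqrt2.
\]
If strong monotonicity holds only on $C$, we may still take $c=0$,
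$\omega=L$ and $\Gamma=\sqrt{\kappa/2}$.

In the \emph{contractive case}, $I-\alpha F$ is $\gamma$-Lipschitz on
$\Re^n$ for some $\alpha>0$ and $\gamma\in(0,1)$.  Then $F$ has type
$((1-\gamma)/\alpha,\,1/\alpha,\,\gamma/\alpha)$, so
$\Gamma^2=\gamma/(2(1-\gamma))$.  A standard operator is contractive
with $\alpha=\beta/L^2$ and
$\gamma=\sqrt{1-1/\kappa^2}$~\cite[Lemma~1.1]{gordon}; we use these
values when we express earlier bounds in terms of $\kappa$.

\subsection{Complexity}

A Galerkin method saves time by avoiding \emph{full evaluations}, that
is, computations of $F(x)$ at a general point $x$.  We call a method
\emph{one-sided} if it accesses $F$ only through the map
$x\mapsto PF(x)$, and \emph{two-sided} if it may also use
$x\mapsto F(Px)$.  In our lower bounds, a method knows these maps
completely, knows $C$, $S$, $\beta$ and $L$, and has unlimited
computing time.

For $F(x)=Mx+q$, the two kinds of access cost about the same.  The first
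needs $\Phi\tr M$ to be precomputed, and the second needs $M\Phi$ as
well.  After that, either map takes time $O(nk)$, compared to $n^2$ for
a dense full evaluation.  For a nonlinear black box, $F(Px)$ may cost as
much as a full evaluation, or may be undefined when $Px\notin C$.
Section~\ref{sec:black} treats that situation.

\section{Galerkin method---I}

The earlier methods are one-sided.  Bertsekas~\cite{bertsekas} solves
VI$(F,\hat C)$ with $\hat C=C\cap S$.  Without constraints, C\'ea's
lemma~\cite{cea} gives this method the approximation factor $\kappa$,
or $\sqrt\kappa$ for a symmetric matrix.  With constraints, the usual
estimate is that of Falk~\cite{falk}, which involves the distance from
$x^*$ to $\hat C$ and also the square root of this distance.

Gordon~\cite{gordon} avoids $\hat C$ by computing the fixed point
\[
\bar x=\Pi_C(\bar z),\qquad\bar z=P(\bar x-\alpha F(\bar x)).
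\]
(See also Zawadzki, Gordon and Platzer~\cite{zgp} for Galerkin
approximation of LCPs.)  His main bound, Lemma~4.2 of~\cite{gordon},
says that in the contractive case
\begin{equation}\label{eq:gordon}
\|\bar x-x^*\|\leq\frac{\delta_z}{1-\gamma},\qquad
\delta_z=\|Qz^*\|,\quad z^*=x^*-\alpha F(x^*).
\end{equation}
In the standard case the constant is $(1+\gamma)\kappa^2$.

For projected equations without constraints, Tsitsiklis and Van
Roy~\cite{tvr} obtained the better constant $1/\sqrt{1-\gamma^2}$.  Yu
and Bertsekas~\cite{yb} gave instance-dependent refinements, and Mou,
Pananjady and Wainwright~\cite{mpw} proved matching lower bounds in a
sampling model.  The Pythagorean argument behind this constant adapts
easily to Gordon's method.  We record the result so that we can compare
against it as well.

\begin{lemma}\label{lem:pyth}
In the contractive case, $e=\bar x-x^*$ satisfies
$\|e\|\leq\delta_z/\sqrt{1-\gamma^2}$ and $\|Qe\|\leq2\delta_z$.  In
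the standard case the first bound is $\kappa\delta_z$.
\end{lemma}
\begin{proof}
Adding the projection inequalities for $\bar x=\Pi_C(\bar z)$ and
$x^*=\Pi_C(z^*)$ gives $\|e\|^2\leq e\tr(\bar z-z^*)$.  With
$T=I-\alpha F$, we have $\bar z-z^*=P(T\bar x-Tx^*)-Qz^*$.  So,
\[
2\|e\|^2\leq2\gamma\|e\|\|Pe\|+2\delta_z\|Qe\|
\leq\gamma^2\|e\|^2+\|Pe\|^2+2\delta_z\|Qe\|.
\]
Substituting $\|Pe\|^2=\|e\|^2-\|Qe\|^2$ gives
$(1-\gamma^2)\|e\|^2+(\|Qe\|-\delta_z)^2\leq\delta_z^2$, which implies
both claims.
\end{proof}

One-sided methods can go no further.

\begin{lemma}\label{lem:oneside}
In the standard case, for any $\kappa>1$, no one-sided method guarantees
error at most $A\delta_z$ with $A<\kappa$.  No one-sided method
guarantees error at most $A\delta$ for any finite $A$.
\end{lemma}
\begin{proof}
Scale so that $\beta=1$, and let $S$ be the first axis of $\Re^2$.  For
the first claim, take $C=\Re^2$, $p=(\omega,1)$ and
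\[
F_\pm(x)=\begin{pmatrix}1&-\omega\\ \omega&1\end{pmatrix}(x\mp p).
\]
Then $PF_+=PF_-$, so the method gives the same answer to both problems.
The solutions $\pm p$ are $2\kappa$ apart, and each has $\delta_z=1$.

For the second claim, take $\theta>0$, $C=\{x\mid x_2\leq\theta x_1\}$,
$F_0(x)=x$ and $F_1(x)=x-(0,\theta+1/\theta)$.  The solutions are $0$
and $(1,\theta)$.  The method must answer $0$ for $F_0$, where
$\delta=0$.  Since $PF_0=PF_1$, it also answers $0$ for $F_1$.  There
its error exceeds $1$, while $\delta=\theta$ is arbitrarily small.
\end{proof}

The operator $F_1$ also shows that the bound stated for Bertsekas's
method in~\cite[Lemma~3.2]{gordon} fails in general: that method
answers $0$, although $x^*$ is within $\theta$ of $\hat C$.  The proof
there uses the identity $\Pi_{\hat C}=\Pi_{\hat C}\circ\Pi_C$, which
need not hold.  The bound~(\ref{eq:gordon}) is unaffected.

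\section{Galerkin method---II}

To get past both limits of Lemma~\ref{lem:oneside}, we turn to a
two-sided method.  We keep the feasible set $C$, and replace $F$ by
\begin{equation}\label{eq:surrogate}
\tilde F(x)=PF(x)+QF(Px)+(c+\omega)Qx.
\end{equation}
The first term is exact.  The second estimates the missing components
of $F(x)$ from the nearest point of $S$.  The third pulls $x$ toward
$S$, where this estimate is reliable.

The form of~(\ref{eq:surrogate}) comes from integral equations.  With
$T=I-F/(c+\omega)$, it amounts to replacing $T(x)$ by $PT(x)+QT(Px)$.
This is the modified projection of Kulkarni~\cite{kulkarni} and of
Grammont and Kulkarni~\cite{gk}, who proved superconvergence for
unconstrained equations with compact $T$ as the basis is refined.  Our
contribution is to show that, with this particular scaling, it gives
an optimal bound for a fixed basis and an arbitrary convex feasible
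set.  The reason is the following inequality.

\begin{lemma}\label{lem:key}
Suppose $F-cI$ is $\omega$-Lipschitz.  Then $\tilde F$ is
$(c+\sqrt3\,\omega)$-Lipschitz.  For all $x,v\in\Re^n$, the vector
$u=\tilde F(x)-F(x)$ lies in $S^\perp$ and satisfies
\begin{equation}\label{eq:key}
u\tr(v-x)\leq\frac\omega2\left(\|Qv\|^2-\|Qv-u/\omega\|^2\right).
\end{equation}
\end{lemma}
\begin{proof}
Let $G=F-cI$, so that
\[
\tilde F(x)-cx=PG(x)+QG(Px)+\omega Qx.
\]
If $x$ changes by $d$, the component of the right side in $S$ changes
by at most $\omega\|d\|$.  The component in $S^\perp$ changes by at
most $\omega(\|Pd\|+\|Qd\|)\leq\sqrt2\,\omega\|d\|$.  This gives the
Lipschitz constant.

Subtracting $G(x)$ from the same identity gives
$u=Q(G(Px)-G(x))+\omega Qx$.  So $u\in S^\perp$ and
$\|u-\omega Qx\|\leq\omega\|Qx\|$.  Squaring, we get
$\|u\|^2\leq2\omega\,u\tr x$.  Therefore
\[
u\tr(v-x)\leq u\tr Qv-\|u\|^2/(2\omega),
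\]
and completing the square yields~(\ref{eq:key}).
\end{proof}

If $F$ has type $(\beta,c,\omega)$, we can combine~(\ref{eq:key}) at
$v=x^*$ with~(\ref{eq:sm}) to get
\begin{equation}\label{eq:star}
\tilde F(x)\tr(x-x^*)\geq
\beta\left(\|x-x^*\|^2-\Gamma^2\delta^2\right)\qquad\forall x\in C.
\end{equation}
We do not claim that $\tilde F$ is monotone when $F$ is nonlinear;
inequality~(\ref{eq:star}) will serve instead.

For an algorithm we use the extragradient method~\cite{korpelevich}, in
its version for strongly monotone operators~\cite{cst}.  Pick
$0<\eta\leq1/(c+\sqrt3\,\omega)$ and $x^{(0)}\in C$, set
$\mu=2\eta\beta$, and repeat
\begin{align}
y^{(t)}&=\Pi_C\bigl(x^{(t)}-\eta\tilde F(x^{(t)})\bigr),\label{eq:eg1}\\
x^{(t+1)}&=\Pi_C\left(
\frac{x^{(t)}+\mu y^{(t)}-\eta\tilde F(y^{(t)})}{1+\mu}\right).
\label{eq:eg2}
\end{align}
This iteration projects onto $C$ and $S$ separately, so the two sets
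need not intersect.  Our main result bounds its convergence rate and
its error.

\begin{theorem}\label{thm:main}
Suppose $F$ has type $(\beta,c,\omega)$.  Then the
iterates~(\ref{eq:eg1}--\ref{eq:eg2}) satisfy
\begin{equation}\label{eq:rate}
\|x^{(t)}-x^*\|^2\leq\Gamma^2\delta^2+(1+\mu)^{-t}\|x^{(0)}-x^*\|^2.
\end{equation}
Furthermore, VI$(\tilde F,C)$ has a solution, and every solution
$\tilde x$ satisfies
\begin{equation}\label{eq:main}
\|\tilde x-x^*\|\leq\Gamma\delta.
\end{equation}
In the standard case, $\Gamma=(\kappa^2-1)^{1/4}/\sqrt2$, and we may
take $\eta=1/(2L)$ and $\mu=1/\kappa$.
\end{theorem}
\begin{proof}
Write $x,y,x^+$ for $x^{(t)},y^{(t)},x^{(t+1)}$.  We have
\begin{align*}
2\eta\tilde F(x)\tr(y-x^+)
&\leq\|x^+-x\|^2-\|y-x\|^2-\|x^+-y\|^2,\\
2\eta\tilde F(y)\tr(x^+-x^*)
&\leq\|x-x^*\|^2-\|x^+-x\|^2\\
&\qquad+\mu\|y-x^*\|^2-(1+\mu)\|x^+-x^*\|^2,\\
2\eta(\tilde F(y)-\tilde F(x))\tr(y-x^+)
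&\leq\|y-x\|^2+\|x^+-y\|^2.
\end{align*}
The first is the projection inequality for~(\ref{eq:eg1}), tested at
$x^+$.  The second is the projection inequality for~(\ref{eq:eg2}),
tested at $x^*$, with the term $-\mu\|x^+-y\|^2$ dropped.  The third
holds because $\eta\tilde F$ is $1$-Lipschitz.  Their sum is
\[
2\eta\tilde F(y)\tr(y-x^*)\leq
\|x-x^*\|^2+\mu\|y-x^*\|^2-(1+\mu)\|x^+-x^*\|^2.
\]
By~(\ref{eq:star}), the left side is at least
$\mu\|y-x^*\|^2-\mu\Gamma^2\delta^2$.  So,
\[
(1+\mu)\left(\|x^+-x^*\|^2-\Gamma^2\delta^2\right)
\leq\|x-x^*\|^2-\Gamma^2\delta^2,
\]
and induction gives~(\ref{eq:rate}).

Any solution of VI$(\tilde F,C)$ has
$\tilde F(\tilde x)\tr(\tilde x-x^*)\leq0$, so~(\ref{eq:star})
gives~(\ref{eq:main}).  For existence, let $B$ be the closed ball of
radius $\Gamma\delta+1$ about $x^*$.  By Brouwer's theorem, the map
$x\mapsto\Pi_{C\cap B}(x-\tilde F(x))$ has a fixed point, which solves
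VI$(\tilde F,C\cap B)$.  Since $x^*\in C\cap B$, this point also
satisfies~(\ref{eq:main}).  It is therefore interior to $B$, and by
convexity of $C$ it solves VI$(\tilde F,C)$.

Finally, in the standard case,
$c+\sqrt3\,\omega\leq2\sqrt{\beta^2+\omega^2}=2L$.
\end{proof}

In the standard case, then, the constant falls from about $2\kappa^2$
in~(\ref{eq:gordon}), or $\kappa$ in Lemma~\ref{lem:pyth}, to less than
$\sqrt{\kappa/2}$.  The iteration count falls by a factor of order
$\kappa$.  And $\delta$ replaces $\delta_z$, so the basis no longer has
to represent anything about $F(x^*)$.  If we know only that $F$ is
contractive, then $\Gamma<1/\sqrt{1-\gamma^2}$, but these two constants
have the same order as $\gamma\to1$; the main gain over
Lemma~\ref{lem:pyth} is then the change to $\delta$.

On a particular problem, $\delta_z$ might happen to be smaller than
$\delta$.  We can cover this possibility by running Gordon's method
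first and adding one basis vector.

\begin{lemma}\label{lem:both}
In the standard or contractive case, replace $S$ by $S+\spn(\bar x)$
in~(\ref{eq:surrogate}).  Then
\[
\|\tilde x-x^*\|\leq\Gamma\min\{\delta,\,2\delta_z\},
\]
where $\delta$ and $\delta_z$ refer to the original $S$.  This bound
never exceeds~(\ref{eq:gordon}).  In the standard case it never exceeds
$\kappa\delta_z$.
\end{lemma}
\begin{proof}
With $e=\bar x-x^*$, the new subspace contains $\bar x-Pe=x^*+Qe$.  It
also contains $Px^*$.  By Lemma~\ref{lem:pyth}, its distance from $x^*$
is at most $\min\{\delta,2\delta_z\}$, and we can apply
Theorem~\ref{thm:main}.  In the contractive case,
$2\Gamma<1/(1-\gamma)$ because $2\gamma(1-\gamma)<1$.  In the standard
case, $2\Gamma\leq\kappa$ because $4(\kappa^2-1)\leq\kappa^4$.
\end{proof}

Qualitatively, the new approximation resembles the old ones: $\tilde x$
is feasible, and it satisfies the optimality condition up to a residual
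in $S^\perp$.  Now, however, we can bound the effect of the residual
without any monotonicity.

\begin{lemma}\label{lem:gap}
If $F-cI$ is $\omega$-Lipschitz and $\tilde x$ solves VI$(\tilde F,C)$,
then $F(\tilde x)\tr(\tilde x-v)\leq\frac\omega2\|Qv\|^2$ for all
$v\in C$.
\end{lemma}
\begin{proof}
Add $\tilde F(\tilde x)\tr(\tilde x-v)\leq0$ to~(\ref{eq:key}) at
$x=\tilde x$.
\end{proof}

\section{Lower bounds}

The constant in Theorem~\ref{thm:main} is exactly optimal.

\begin{theorem}\label{thm:lower}
Let $\kappa\geq\sqrt2$.  In the standard case, every two-sided method
has approximation factor at least $(\kappa^2-1)^{1/4}/\sqrt2$, even on
LCPs with $n=4$.
\end{theorem}
\begin{proof}
Scale so that $\beta=1$; then $\omega=\sqrt{\kappa^2-1}\geq1$.  Let
$r=\sqrt\omega$ and $s=\sqrt{1-1/\omega}$.  The vectors
\[
a=(1/r,0,s,0),\qquad b=(0,1/r,0,s)
\]
are orthonormal.  Let $S=\{a,b\}^\perp$, $J=ba\tr-ab\tr$ and
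\[
F_\pm(x)=x\pm\omega Jx-(r,r,0,0).
\]
Since $J$ is skew-symmetric with norm $1$, both operators are
$1$-strongly monotone and $\kappa$-Lipschitz.  Since $PJ=JP=0$, a
two-sided method cannot tell them apart.

Take $x_+=(r,0,0,0)$ and $x_-=(0,r,0,0)$.  Then $Jx_+=b$ and
$Jx_-=-a$, so
\[
F_+(x_+)=(0,0,0,\omega s),\qquad F_-(x_-)=(0,0,\omega s,0).
\]
Hence $x_\pm$ solves the LCP for $F_\pm$.  We have $Qx_+=a$ and
$Qx_-=b$, so $\delta=1$ in both problems.  But
$\|x_+-x_-\|=\sqrt{2\omega}=2\Gamma$, so any answer is at least
$\Gamma$ away from one of the two solutions.
\end{proof}

The same argument bounds the expected error of a randomized method.

One might suspect that $\sqrt\kappa$ appears only because we forbid
full evaluations.  In fact, with $m$ of them the best factor has order
$\sqrt{\kappa/(m+1)}$.  The upper bound below uses the correction step
of Tseng~\cite{tseng}, and the lower bound uses the resisting-oracle
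technique of Nemirovsky and Yudin~\cite{ny}.

\begin{lemma}\label{lem:extra}
Consider standard problems with $F(x)=Mx+q$, and allow a two-sided
method $m$ additional, adaptively chosen products with $M$ or $M\tr$.
The factor $\Gamma/\sqrt{\lfloor m/2\rfloor+1}$ is achievable.  If
$\kappa\geq6(4m+1)$, every deterministic method has factor at least
$\sqrt{\kappa/(48(4m+1))}$.
\end{lemma}
\begin{proof}
For $w\in S^\perp$, let
\[
\tilde F_w(x)=PF(x)+QF(Px+w)+(c+\omega)(Qx-w).
\]
This is~(\ref{eq:surrogate}) with the origin moved to $w$.  Start from
$w_0=0$.  Let $x_j$ solve VI$(\tilde F_{w_j},C)$, and set
$u_j=\tilde F_{w_j}(x_j)-F(x_j)$ and $w_{j+1}=w_j+u_j/\omega$.
By~(\ref{eq:sm}) and the translated form of~(\ref{eq:key}),
\[
\beta\|x_j-x^*\|^2\leq u_j\tr(x^*-x_j)\leq
\frac\omega2\left(\|Qx^*-w_j\|^2-\|Qx^*-w_{j+1}\|^2\right).
\]
Sum over $j=0,\ldots,\ell$, where $\ell=\lfloor m/2\rfloor$.  By
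convexity, the mean of $x_0,\ldots,x_\ell$ has squared error at most
$\Gamma^2\delta^2/(\ell+1)$.  The only additional products we need are
$Mx_0,\ldots,Mx_{\ell-1}$ and $Mw_1,\ldots,Mw_\ell$.

For the lower bound, let $N=4m+1$, $h=\kappa/3\geq2N$ and $g=1-1/h$.
Take $C=\Re\times\Re^N$, with $S$ the first axis.  Given an orthonormal
basis $v_{-2m},\ldots,v_{2m}$ of $\Re^N$, define orthogonal matrices by
$U_\pm v_i=v_{i+1}$ for $i<2m$ and $U_\pm v_{2m}=\pm v_{-2m}$.  Let
\[
M_\pm=\begin{pmatrix}1&\sqrt h\,v_0\tr\\
-\sqrt h\,v_0&h(I-gU_\pm)\end{pmatrix},\qquad
q=\begin{pmatrix}-1\\0\end{pmatrix}.
\]
These matrices are $1$-strongly monotone, since $h(1-g)=1$.  Their norms
are at most $2h+\sqrt h\leq\kappa$.

The two-sided information depends only on $v_0$, which we fix first.
When the $j$th product is requested, we choose $v_{\pm(2j-1)}$ and
$v_{\pm2j}$ so that the $\Re^N$ part of the query lies in
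$\spn\{v_i:|i|\leq2j-1\}$.  The answer then depends only on vectors
already chosen, and not on the sign.  So, the method returns the same
point for $M_+$ and $M_-$.

Since $U_\pm^N=\pm I$, substitution shows that the two solutions are
\[
\Bigl(1-\sigma_\pm,\ \frac{\sigma_\pm}{\sqrt h}
\sum_{i=0}^{N-1}g^iU_\pm^iv_0\Bigr),\qquad
\sigma_\pm=\frac1{2\mp g^N}.
\]
The vectors $U_\pm^iv_0$ in the sum are orthonormal, so the
representation errors satisfy $\delta_\pm\leq\sigma_\pm\sqrt{N/h}$.  A
factor $A$ requires $A(\delta_++\delta_-)\geq\sigma_+-\sigma_-$.  Hence
\[
A\geq\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-}\sqrt{\frac hN}
=\frac{g^N}2\sqrt{\frac hN}\geq\frac14\sqrt{\frac hN},
\]
where the last step uses $g^N\geq1-N/h\geq1/2$.
\end{proof}

\section{Galerkin method---III}\label{sec:black}

Now suppose that only $PF$ is cheap.  In this section we assume only
that $F$ is defined, $\beta$-strongly monotone and $L$-Lipschitz
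\emph{on $C$}, and we scale so that $\beta=1$ and $L=\kappa$.  By
Lemma~\ref{lem:oneside}, a bound in terms of $\delta$ requires some
full evaluations.  We will see that very few are enough.

Pick $x_0\in C$ and $\epsilon\in(0,1]$, and write $R=\|x_0-x^*\|$.
Starting from $w_0=0$ and $s_0=\epsilon$, let $x_{t+1}$ solve
VI$(H_t,C)$, where
\[
H_t(x)=PF(x)+QF(x_t)+s_t(x-x_t)+\frac{\kappa^2}{s_t}(Qx-w_t).
\]
Then set
\[
w_{t+1}=Qx_{t+1}-\frac{s_t}{\kappa^2}Q\bigl(F(x_{t+1})-F(x_t)\bigr),
\qquad s_{t+1}=\sqrt{s_t^2+2s_t}.
\]
The update for $w$ is again Tseng's correction, and the recursion for
$s$ is the step size rule of Chambolle and Pock~\cite{cp}.  Freezing
the expensive part of an operator while solving for the cheap part is
the idea behind sliding methods~\cite{lo}.

Each $H_t$ is Lipschitz and strongly monotone on $C$: with $d=x-y$,
\[
d\tr(H_t(x)-H_t(y))\geq(1+s_t)\|d\|^2-\kappa\|d\|\|Qd\|
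+\frac{\kappa^2}{s_t}\|Qd\|^2\geq\|d\|^2.
\]
So, the projection method solves each subproblem using only $PF$, and
$x_m$ costs $m$ full evaluations.  We count only these evaluations and
treat the subproblems as solved exactly; the early subproblems are
ill-conditioned when $\epsilon$ is small.

\begin{lemma}\label{lem:few}
Let $t_0=\lceil\log_2\log_2(2/\epsilon)\rceil$.  For all $j\geq0$,
\[
\|x_{t_0+j}-x^*\|\leq\frac{\kappa\delta+\epsilon R}{1+2j/3}.
\]
\end{lemma}
\begin{proof}
Drop the index $t$, mark the index $t+1$ by a plus sign, and write
$p=Qx^+$ and $p^*=Qx^*$.  The definition of $w^+$ gives
\[
H(x^+)=F(x^+)+s(x^+-x)+\frac{\kappa^2}s(w^+-w).
\]
Multiply $H(x^+)\tr(x^+-x^*)\leq0$ by $2s$, apply~(\ref{eq:sm}), and
expand the two remaining inner products into squares:
\begin{align*}
0\geq{}&2s\|x^+-x^*\|^2
+s^2\left(\|x^+-x^*\|^2-\|x-x^*\|^2+\|x^+-x\|^2\right)\\
&+\kappa^2\left(\|w^+-p^*\|^2-\|w-p^*\|^2+\|p-w\|^2-\|p-w^+\|^2\right).
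\end{align*}
Since $F$ is $\kappa$-Lipschitz,
$\kappa^2\|p-w^+\|^2\leq s^2\|x^+-x\|^2$.  It follows that
\[
s_t^2\|x_t-x^*\|^2+\kappa^2\|w_t-p^*\|^2
\]
is nonincreasing in $t$.  Its initial value is
$\epsilon^2R^2+\kappa^2\delta^2$, so
$\|x_t-x^*\|\leq(\kappa\delta+\epsilon R)/s_t$.

It remains to bound $s_t$.  From $s_{t+1}/2\geq\sqrt{s_t/2}$ we get
$s_t/2\geq(\epsilon/2)^{2^{-t}}$, and so $s_{t_0}\geq1$.  Once
$s\geq1$, we have $s^2+2s\geq(s+2/3)^2$, so each further step adds at
least $2/3$.
\end{proof}

Thus $O(\kappa/A+\ln\ln(1/\epsilon))$ full evaluations give error
$A\delta+\epsilon R$, with no knowledge of $\delta$ or $R$.  Both terms
are necessary.

\begin{lemma}\label{lem:fewlower}
Let $\kappa\geq8$, $1\leq A\leq\kappa$ and $0<\epsilon\leq1/6$.
Suppose a deterministic method uses $PF$ and $m$ full evaluations, and
has error at most $A\delta+\epsilon R$ on all problems of this section.
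Then
\[
m\geq\frac\kappa{32A}-1\qquad\text{and}\qquad
m\geq\log_2\log_2(1/\epsilon)-3.
\]
\end{lemma}
\begin{proof}
We use a family of problems with parameters $N\geq m$,
$b\in(2,\kappa/2]$ and $\tau_0,\ldots,\tau_N\in(0,1-2/b]$.  Write
$x=(\xi,\zeta)$, where $\xi$ and $\zeta$ each consist of blocks
$0,\ldots,N$ in $\Re^{m+1}$.  Let $x_0=0$, $S=\{\zeta=0\}$ and
\[
C=\{\zeta_i=(2b\tau_i/\kappa)\,\xi_i\ \ \forall i\},\qquad
F(\xi,\zeta)=\bigl(b\xi,\,-\tfrac\kappa2f(\xi)\bigr).
\]
Here $f_0=v_0$ and $f_i=v_iv_{i-1}\tr\xi_{i-1}$ for $i\geq1$, where the
$v_i$ are unit vectors.  The map $f$ is $1$-Lipschitz, so $F$ is
$\kappa$-Lipschitz.  For the difference between two points of $C$, we
have $\|\Delta\zeta\|\leq\|\Delta\xi\|$, and so
\[
\Delta F\tr\Delta x\geq b(1-\max_i\tau_i)\|\Delta\xi\|^2
\geq2\|\Delta\xi\|^2\geq\|\Delta x\|^2.
\]
The solution is determined by $F(x^*)\perp C$, that is, by
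$\xi_i=\tau_if_i(\xi)$.  So $\xi_i^*=r_iv_i$, with
$r_i=\tau_0\cdots\tau_i$, and
\[
\delta=\frac{2b}\kappa\Bigl(\sum_i\tau_i^2r_i^2\Bigr)^{1/2},\qquad
R\leq\sqrt2\,\|r\|.
\]

The map $PF$ does not depend on the $v_i$.  Number the full evaluations
$0,\ldots,m-1$.  When query $j$ arrives, choose $v_j$ orthogonal to
block $\xi_j$ of each of the queries $0,\ldots,j$.  At the end, choose
$v_m,\ldots,v_N$ orthogonal to the corresponding blocks of all $m$
queries.  At query $j$ we then have $f_i=0$ for $i>j$, so the answer
depends only on $v_0,\ldots,v_j$.  Negating $v_m,\ldots,v_N$ changes
none of the answers, and preserves $\delta$ and $R$.  Comparing the two
solutions gives
\begin{equation}\label{eq:tail}
\Bigl(\sum_{i\geq m}r_i^2\Bigr)^{1/2}\leq A\delta+\epsilon R.
\end{equation}

For the first claim we may assume $m+1\leq\kappa/8$.  Take $b=4(m+1)$
and all $\tau_i=\tau=1-2/b$.  Then $\tau^m\geq1-2m/b>1/2$, so for large
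$N$ the left side of~(\ref{eq:tail}) is at least $\|r\|/2$.  Therefore
$1/2\leq8A(m+1)/\kappa+\sqrt2\,\epsilon$.  Since
$\sqrt2\,\epsilon<1/4$, the claim follows.

For the second claim take $N=m$, $b=4$, $\tau_m=1/32$ and
$\tau_{i-1}=\tau_i^2/2$.  Then $\tau_{i-1}r_{i-1}=\tau_ir_i/2$, so
$A\delta\leq16\tau_mr_m=r_m/2$.  Also $R\leq2r_0$,
so~(\ref{eq:tail}) gives $r_m\leq4\epsilon r_0$.  On the other hand,
$r_m\geq\tau_mr_m\geq\tau_0r_0$, and $\tau_0=2\cdot64^{-2^m}$.  Hence
$\epsilon\geq\tau_0/4\geq2^{-2^{m+3}}$, as claimed.
\end{proof}

These examples are guaranteed to be strongly monotone only on $C$.  We
do not claim that Lemma~\ref{lem:few} is optimal for the smaller class
of standard operators.

\section{Projective LCPs}

We return to the two-sided method, with $F(x)=Mx+q$.  An attraction of
Gordon's approximation is that it yields a \emph{projective}
LCP~\cite{projective}: its matrix has the form
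$UW+(I-UU^\dagger)$, where $U$ has few columns and $U^\dagger$ is the
pseudoinverse.  Interior point steps are cheap for such problems.  Our
approximation keeps this structure.  With $\lambda=c+\omega$, we have
$\tilde F(x)=\tilde Mx+q$, where
\[
\tilde M=M+Q(\lambda I-M)Q.
\]
That is, we replace the one block $QMQ$ by $\lambda Q$.

\begin{lemma}
If $\|M-cI\|\leq\omega$, then $x\tr\tilde Mx\geq x\tr Mx$ for all $x$.
Furthermore, $\tilde M-\lambda I$ has rank at most $2k$, and
$\tilde M/\lambda$ is projective.
\end{lemma}
\begin{proof}
For any $y$ we have $y\tr My\leq\lambda\|y\|^2$, and taking $y=Qx$
gives the first claim.  Next,
$\tilde M=\lambda I+P(M-\lambda I)+QMP=\lambda I+UV$, where
\[
U=\begin{pmatrix}\Phi&QM\Phi\end{pmatrix},\qquad
V=\begin{pmatrix}\Phi\tr(M-\lambda I)\\ \Phi\tr\end{pmatrix}.
\]
So $\tilde M/\lambda=U(V/\lambda+U^\dagger)+(I-UU^\dagger)$.
\end{proof}

In the standard linear case, therefore, $\tilde F$ is strongly monotone
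and $\tilde x$ is unique.  After $2k$ products with $M$ or $M\tr$, each
iteration of~(\ref{eq:eg1}--\ref{eq:eg2}) on the orthant takes time
$O(nk)$.  We reach error $\Gamma\delta+\epsilon\|x^{(0)}-x^*\|$ in a
further time $O(nk\kappa\ln(1/\epsilon))$.

If $\kappa$ is large, we can use an interior point method instead.  Its
Newton systems have matrix $D+\lambda I+UV$ with $D$ positive diagonal,
so the Woodbury identity solves each one in time $O(nk^2)$, the same
order as in~\cite{gordon,projective}.  The new LCP is monotone even when
$M$ is only positive semidefinite, a case that~(\ref{eq:gordon}) does
not cover, and Lemma~\ref{lem:gap} then applies to any solution it has.

\begin{thebibliography}{99}

\bibitem{gordon} G.~J. Gordon.  Galerkin methods for complementarity
problems and variational inequalities.  arXiv:1306.4753, 2013.

\bibitem{fp} F.~Facchinei and J.-S. Pang.  \emph{Finite-Dimensional
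Variational Inequalities and Complementarity Problems}.  Springer, 2003.

\bibitem{bertsekas} D.~P. Bertsekas.  Projected equations, variational
inequalities, and temporal difference methods.  LIDS report, MIT, 2009.

\bibitem{cea} J.~C\'ea.  Approximation variationnelle des probl\`emes
aux limites.  \emph{Ann.\ Inst.\ Fourier}, 14:345--444, 1964.

\bibitem{falk} R.~S. Falk.  Error estimates for the approximation of a
class of variational inequalities.  \emph{Math.\ Comp.}, 28:963--971,
1974.

\bibitem{zgp} E.~Zawadzki, G.~J. Gordon, and A.~Platzer.  A projection
algorithm for strictly monotone linear complementarity problems.  NIPS
Workshop on Optimization for Machine Learning, 2013.

\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy.  An analysis of
temporal-difference learning with function approximation.  \emph{IEEE
Trans.\ Automat.\ Control}, 42:674--690, 1997.  The constant is quoted
in the form given in~\cite{mpw}.

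\bibitem{yb} H.~Yu and D.~P. Bertsekas.  Error bounds for
approximations from projected linear equations.  \emph{Math.\ Oper.\
Res.}, 35:306--329, 2010.

\bibitem{mpw} W.~Mou, A.~Pananjady, and M.~J. Wainwright.  Optimal
oracle inequalities for solving projected fixed-point equations.
arXiv:2012.05299, 2020.

\bibitem{kulkarni} R.~P. Kulkarni.  A superconvergence result for
solutions of compact operator equations.  \emph{Bull.\ Austral.\ Math.\
Soc.}, 68:517--528, 2003.

\bibitem{gk} L.~Grammont and R.~Kulkarni.  A superconvergent projection
method for nonlinear compact operator equations.  \emph{C.~R. Acad.\
Sci.\ Paris, Ser.~I}, 342:215--218, 2006.

\bibitem{korpelevich} G.~M. Korpelevich.  The extragradient method for
finding saddle points and other problems.  \emph{Ekonomika i
Matematicheskie Metody}, 12:747--756, 1976.

\bibitem{cst} M.~B. Cohen, A.~Sidford, and K.~Tian.  Relative
Lipschitzness in extragradient methods and a direct recipe for
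acceleration.  In \emph{ITCS}, 2021.

\bibitem{tseng} P.~Tseng.  A modified forward-backward splitting method
for maximal monotone mappings.  \emph{SIAM J.\ Control Optim.},
38:431--446, 2000.

\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin.  \emph{Problem
Complexity and Method Efficiency in Optimization}.  Wiley, 1983.

\bibitem{cp} A.~Chambolle and T.~Pock.  A first-order primal-dual
algorithm for convex problems with applications to imaging.
\emph{J.\ Math.\ Imaging Vision}, 40:120--145, 2011.

\bibitem{lo} G.~Lan and Y.~Ouyang.  Mirror-prox sliding methods for
solving a class of monotone variational inequalities.  Preprint, 2021.

\bibitem{projective} G.~J. Gordon.  Fast solutions to projective
monotone linear complementarity problems.  arXiv:1212.6958, 2012.

\end{thebibliography}

\end{document}
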